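# Zeroth-Order Stability Thresholds from One Energy Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2026) determined the exact step sizes at which three zeroth-order (ZO) methods lose stability on a quadratic loss: ZO-GD, ZO-GDM and Frozen ZO-Adam. Their proof studies the spectra of two covariance operators using the Krein–Rutman theorem and the Jury criterion. We give a short elementary proof of all three theorems under the same hypotheses. A change of variables puts the three methods into one form. Completing a square in two ways then produces an energy whose increment is exactly $S-1$ times the mean squared (rescaled) gradient, where $S=1$ is the threshold equation. Stability and instability both follow by summing over time. The same identity decides what happens at the critical step size itself: second moments stay bounded precisely when the Hessian is nonsingular.

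## 1 Introduction

A zeroth-order optimizer sees only values of the loss and builds each step from a finite difference along a random direction. This saves the memory needed for backpropagation (Malladi et al., 2023), at the price of noise that remains even with a full batch. Song et al. (2026) found exactly how large a step this noise permits on a quadratic. Their threshold solves an equation $S=1$, where $S$ has one term for each Hessian eigenvalue. They also observed that ZO training of neural networks settles close to this threshold.

Their proof is much longer than the formula suggests. This raises two questions: (*i*) *can the threshold be obtained without any spectral theory of the second-moment dynamics*, and (*ii*) *can one argument cover both momentum and preconditioning?*

The answer to both is yes, and the idea is visible without momentum. Let $a_i=\eta\lambda_i<1$ be the Hessian eigenvalues scaled by the step size. Let $V_{i,t}$ be the mean square of the $i$-th eigencoordinate, and put $G_t=\sum_i a_i^2V_{i,t}$. One step of ZO-GD gives

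$$V_{i,t+1}-V_{i,t}=G_t-2a_i(1-a_i)V_{i,t}.$$

Multiply by $w_i=a_i/(2(1-a_i))$ and sum over $i$. With $\mathcal E_t=\sum_i w_iV_{i,t}$ and $S=\sum_i w_i$, the result is

$$\mathcal E_{t+1}-\mathcal E_t=(S-1)\,G_t. \tag{1}$$

So the energy falls when $S<1$ and rises when $S>1$.

Our main observation is that (1) remains exact with momentum, once the square of a coordinate is replaced by a suitable quadratic form in two consecutive iterates. The preconditioner $P$ is then removed by the substitution $y=Px$. Table 1 lists what these two steps replace. The proof uses only diagonalization of symmetric matrices, Gaussian moments up to order four, and the Cauchy–Schwarz inequality.

**Table 1.** The two proofs, step by step.

| Task | Song et al. (2026) | This paper |
|---|---|---|
| Track second moments | Three matrix recursions, regrouped into $2\times2$ blocks | One scalar per coordinate |
| Obtain $\eta\lambda_{\max}<1-\beta^2$ | Jury test for a cubic and a dual infeasibility lemma | Sign of one coefficient |
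| Find the terms of $S$ | Solve a $3\times3$ system | Divide by that coefficient |
| Show that $S=1$ is the threshold | Krein–Rutman theorem and Neumann series | Sum (1) over time |
| Treat Frozen ZO-Adam | A second operator and a second spectral theorem | Substitute $y=Px$ |
| Treat the mean | Quoted first-order results | The same energy with zero noise |

## 2 Related work

**Zeroth-order stability.** The Gaussian two-point estimator is studied by Nesterov and Spokoiny (2017). Theorems 1–3 below are due to Song et al. (2026), and we know of no other proof of them as stated. Their thresholds in the mean are the first-order ones of Cohen et al. (2021, 2022). Kyo (2026) obtains an analogous mean-square equation for random sign directions and a diagonal Hessian, using a $3d$-dimensional moment recursion.

**Adaptive filtering.** Without momentum, a two-point step on a quadratic becomes a least-mean-squares (LMS) step after a change of variables, as Kyo (2026) notes. The equation in Theorem 1 is thus the classical condition for Gaussian LMS (Horowitz and Senne, 1981; Feuer and Weinstein, 1985; see also Valeyre, 2026). Foley and Boland (1988) shortened its derivation by replacing the analysis of a characteristic equation with a matrix theorem from Gantmacher. Tracking a weighted mean-square norm is a standard device in that field (Sayed et al., 2003), and the momentum-free computation above is an instance of it.

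**Momentum on quadratics.** Stochastic momentum has been analyzed through Volterra equations (Paquette and Paquette, 2021) and generating functions (Velikanov et al., 2023). The latter work comes closest to Theorem 2. Its quantity $\widetilde U(1)$ equals $S$ at the noise parameters $\gamma=1$, $\tau=-1$. However, its stability criterion is stated for $0<\tau\le1$, concerns the loss, and requires excluding singularities of rational functions with cubic denominators.

Lyapunov functions for heavy ball are also well established; see, for example, Orvieto (2023). The form in our Lemma 1 solves a classical discrete Lyapunov equation. Its constant is familiar from the stationary variance of a second-order autoregression, which Can et al. (2019) compute for heavy ball. Our contribution is to combine these forms into an exact identity that proves both directions of all three theorems.

## 3 Preliminaries

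Let $f:\mathbb R^d\to\mathbb R$ be a loss, let $\mu>0$, and let $u_0,u_1,\dots$ be independent $\mathcal N(0,I)$ vectors. All three methods use the estimate

$$\widehat\nabla f(x_t)=\frac{f(x_t+\mu u_t)-f(x_t-\mu u_t)}{2\mu}\,u_t .$$

Fix a step size $\eta>0$, momentum parameters $\beta,\beta_1\in[0,1)$, and a symmetric matrix $P\succ0$. As in Song et al. (2026), the starting point $x_0$ is deterministic and $m_0=0$.

**ZO-GD** is the iteration $x_{t+1}=x_t-\eta\widehat\nabla f(x_t)$.

**ZO-GDM** is the iteration

$$m_{t+1}=\beta m_t+\widehat\nabla f(x_t),\qquad x_{t+1}=x_t-\eta m_{t+1}.$$

**Frozen ZO-Adam** is the iteration

$$m_{t+1}=\beta_1m_t+(1-\beta_1)\widehat\nabla f(x_t),\qquad x_{t+1}=x_t-\eta P^{-1}m_{t+1}.$$

## 4 Linear stability analysis

**Definition 1 (Linearized dynamics).** These are the iterations above run on

$$f_{\rm quad}(x)=f(x^\star)+\tfrac12(x-x^\star)^\top H(x-x^\star),$$

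where $H\succeq0$ is nonzero. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d\ge0$, and those of $P^{-1}H$ are $\tilde\lambda_1\ge\dots\ge\tilde\lambda_d\ge0$.

**Definition 2 (Stability and critical step sizes).** The dynamics are *stable in the mean* if $\mathbb E[x_t-x^\star]$ is bounded in $t$ for each $x_0$. They are *mean-square stable* if $\mathbb E\|x_t-x^\star\|^2$ is bounded in $t$ for each $x_0$. The suprema of the step sizes with these properties are $\eta^\star_{\rm mean}$ and $\eta^\star_{\rm ms}$, respectively.

Complete proofs of the following statements are in Appendix A.

### 4.1 The three thresholds

**Theorem 1 (ZO-GD).** We have $\eta^\star_{\rm mean}=2/\lambda_1$. The equation

$$\sum_{i=1}^d\frac{\eta\lambda_i}{2(1-\eta\lambda_i)}=1$$

has exactly one root with $0<\eta\lambda_1<1$. This root is $\eta^\star_{\rm ms}$, and

$$\frac{2}{\operatorname{Tr}H+2\lambda_1}\le\eta^\star_{\rm ms}\le\frac2{\operatorname{Tr}H}.$$

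**Theorem 2 (ZO-GDM).** We have $\eta^\star_{\rm mean}=2(1+\beta)/\lambda_1$. The equation

$$\sum_{i=1}^d\frac{\eta\lambda_i}{2(1-\beta)\bigl(1-\frac{\eta\lambda_i}{1-\beta^2}\bigr)}=1$$

has exactly one root with $0<\eta\lambda_1<1-\beta^2$. This root is $\eta^\star_{\rm ms}$, and

$$\frac{2(1-\beta)}{\operatorname{Tr}H+\frac{2\lambda_1}{1+\beta}}\le\eta^\star_{\rm ms}\le\frac{2(1-\beta)}{\operatorname{Tr}H}.$$

*Proof sketch.* For an eigencoordinate $z_t$ with eigenvalue $\lambda$, set $c=1-\eta\lambda/(1+\beta)$ and track

$$\mathbb E\bigl[z_t^2-2\beta c\,z_tz_{t-1}+\beta^2z_{t-1}^2\bigr].$$

Its increment is the noise variance minus a multiple of $\mathbb Ez_t^2$, with no cross term. The weighting argument of Section 1 therefore applies and gives (1).

**Theorem 3 (Frozen ZO-Adam).** For every $P\succ0$ we have $\eta^\star_{\rm mean}=2(1+\beta_1)/((1-\beta_1)\tilde\lambda_1)$. The equation

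$$\sum_{i=1}^d\frac{\eta\tilde\lambda_i}{2\bigl(1-\frac{\eta\tilde\lambda_i}{1+\beta_1}\bigr)}=1$$

has exactly one root with $0<\eta\tilde\lambda_1<1+\beta_1$. If $PH=HP$, this root is $\eta^\star_{\rm ms}$, and

$$\frac{2}{\operatorname{Tr}(P^{-1}H)+\frac{2\tilde\lambda_1}{1+\beta_1}}\le\eta^\star_{\rm ms}\le\frac2{\operatorname{Tr}(P^{-1}H)}.$$

### 4.2 Behavior at the threshold

Song et al. prove stability below $\eta^\star_{\rm ms}$ and instability above it, leaving the endpoint undecided. At the endpoint, (1) is a conservation law, which settles this case too.

**Proposition 1 (All stable step sizes).** For each of the three methods, with $PH=HP$ for Frozen ZO-Adam, the set of mean-square stable step sizes is $(0,\eta^\star_{\rm ms}]$ if $H\succ0$, and $(0,\eta^\star_{\rm ms})$ if $H$ is singular.

## 5 Discussion

**Why one scalar per coordinate suffices.** With momentum, each coordinate has three second moments, but the noise depends only on the current iterate. We choose the energy so that its dissipation also depends only on the current iterate. Noise and dissipation can then be compared directly, and the three-dimensional recursion never has to be written down.

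**The role of commutativity.** In the variable $Px$, Frozen ZO-Adam is ZO-GDM with $H$ replaced by $(1-\beta_1)HP^{-1}$. The hypothesis $PH=HP$ says exactly that this matrix is symmetric. Song et al. use the variable $P^{1/2}x$, which distorts the search directions and leads to their second covariance operator. We keep their hypothesis and make no mean-square claim without it.

## 6 Conclusion

The thresholds of ZO-GD, ZO-GDM and Frozen ZO-Adam all come from one scalar energy balance. With zero noise, it gives the threshold in the mean. With the two-point noise, a weighted sum over coordinates gives the mean-square threshold and the behavior at the threshold.

## References

- B. Can, M. Gürbüzbalaban and L. Zhu (2019). Accelerated linear convergence of stochastic momentum methods in Wasserstein distances. arXiv:1901.07445.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
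- J. Cohen et al. (2022). Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
- A. Feuer and E. Weinstein (1985). Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.* 33, 222–230.
- J. B. Foley and F. M. Boland (1988). A note on the convergence analysis of LMS adaptive filters with Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.* 36.
- L. Horowitz and K. Senne (1981). Performance advantage of complex LMS for controlling narrow-band adaptive arrays. *IEEE Trans. Acoust. Speech Signal Process.* 29.
- L. Kyo (2026). Breaking precision walls in first-, second-, and zeroth-order optimizers: one constant, set in advance. arXiv:2611.10730.
- S. Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Y. Nesterov and V. Spokoiny (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17.
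- A. Orvieto (2023). An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799.
- C. Paquette and E. Paquette (2021). Dynamics of stochastic momentum methods on large-scale, quadratic models. arXiv:2106.03696.
- A. H. Sayed, T. Y. Al-Naffouri and V. H. Nascimento (2003). Energy conservation in adaptive filtering. In *Nonlinear Signal and Image Processing*, CRC Press, 1–35.
- M. Song, L. Zhang, B. Li, N. He, M. Muehlebach and S. Oh (2026). Zeroth-order optimization at the edge of stability. *ICML*; arXiv:2604.14669.
- S. Valeyre (2026). Critical step size of stochastic gradient descent for a linear neuron: an exact solution and the role of the input spectrum. arXiv:2611.30880.
- M. Velikanov, D. Kuznedelev and D. Yarotsky (2023). A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. *ICLR*; arXiv:2206.11124.

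## Appendix A Proofs for the stability analysis

We put the three methods into a common form (A.1), prove two scalar lemmas (A.2), decide stability of the common form (A.3), and substitute back (A.4).

### A.1 A common recursion

Translate so that $x^\star=0$. On the quadratic, the estimator equals $u_tu_t^\top Hx_t$. Eliminating $m_t$ turns each method into

$$y_{t+1}=y_t+\beta(y_t-y_{t-1})-u_tu_t^\top Ay_t,\qquad y_{-1}=y_0, \tag{2}$$

with the following choices.

| Method | $y_t$ | Momentum in (2) | $A$ | Eigenvalues $a_i$ of $A$ |
|---|---|---|---|---|
| ZO-GD | $x_t$ | $0$ | $\eta H$ | $\eta\lambda_i$ |
| ZO-GDM | $x_t$ | $\beta$ | $\eta H$ | $\eta\lambda_i$ |
| Frozen ZO-Adam | $Px_t$ | $\beta_1$ | $(1-\beta_1)\eta HP^{-1}$ | $(1-\beta_1)\eta\tilde\lambda_i$ |

In the last two rows, this follows from $y_t-y_{t-1}=-\eta m_t$. An invertible linear change of variables preserves both kinds of stability.

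Both $HP^{-1}$ and $P^{-1}H$ are similar to $P^{-1/2}HP^{-1/2}\succeq0$. Hence $A$ is always diagonalizable over $\mathbb R$, with $a_1\ge\dots\ge a_d\ge0$ and $a_1>0$. It is symmetric in the first two rows, and in the third when $PH=HP$.

### A.2 Two scalar lemmas

**Lemma 1 (Energy balance).** Let $a\ge0$ and $c=1-\frac a{1+\beta}$. Suppose that $z_{-1}=z_0$ is deterministic and

$$z_{t+1}=(1+\beta-a)z_t-\beta z_{t-1}+\xi_t, \tag{3}$$

where $\mathbb E\xi_t^2<\infty$ and $\mathbb E[\xi_t\mid z_t,z_{t-1}]=0$. Define

$$V_t=\mathbb E\bigl[z_t^2-2\beta c\,z_tz_{t-1}+\beta^2z_{t-1}^2\bigr].$$

- **(a)** $V_{t+1}-V_t=\mathbb E\xi_t^2-(1-\beta^2)(1-c^2)\,\mathbb Ez_t^2$.
- **(b)** $V_0\ge(1-\beta)^2z_0^2$ and $V_t\le(1+|c|)(\mathbb Ez_t^2+\mathbb Ez_{t-1}^2)$.
- **(c)** If $|c|\le1$, then $V_t\ge0$, and $\mathbb Ez_t^2$ is bounded whenever $V_t$ is.

*Proof.* Complete the square in two ways:

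$$\begin{aligned}
V_{t+1}&=\mathbb E(z_{t+1}-\beta cz_t)^2+\beta^2(1-c^2)\,\mathbb Ez_t^2,\\
V_t&=\mathbb E(cz_t-\beta z_{t-1})^2+(1-c^2)\,\mathbb Ez_t^2 .
\end{aligned}$$

Equation (3) says that $z_{t+1}-\beta cz_t=(cz_t-\beta z_{t-1})+\xi_t$, and the two terms on the right are orthogonal in $L^2$. Subtracting gives (a).

Part (b) follows from $c\le1$ and $2|z_tz_{t-1}|\le z_t^2+z_{t-1}^2$.

For (c), put $s_t=(\mathbb Ez_t^2)^{1/2}$. Cauchy–Schwarz gives $V_t\ge(s_t-\beta s_{t-1})^2\ge0$. If $V_t\le M^2$ for all $t$, then $s_t\le\beta s_{t-1}+M$, so $s_t$ is bounded because $\beta<1$. ∎

**Lemma 2 (Growth).** Let $\delta,C>0$, and let $F_t$ and $q_t\ge0$ be real sequences with

$$F_0>0,\qquad F_{t+1}-F_t\ge\delta q_t\quad(t\ge0),\qquad F_t\le C(q_t+q_{t-1})\quad(t\ge1).$$

Then $q_t$ is unbounded.

*Proof.* Since $F_t$ is nondecreasing,

$$F_{t+1}-F_{t-1}\ge\delta(q_t+q_{t-1})\ge\delta F_t/C\ge\delta F_0/C.$$

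Thus $F_t\to\infty$, which forces $q_t+q_{t-1}\to\infty$. ∎

### A.3 Stability of the common recursion

If $a_1<1-\beta^2$, define

$$w_i=\frac{a_i}{2(1-\beta)\bigl(1-\frac{a_i}{1-\beta^2}\bigr)}=\frac{(1+\beta)a_i}{2(1-\beta^2-a_i)},\qquad S=\sum_{i=1}^dw_i. \tag{4}$$

Otherwise set $S=\infty$.

**Theorem 4.** Recursion (2) is stable in the mean if and only if $a_1\le2(1+\beta)$. If $A$ is symmetric, the recursion is mean-square stable when $S<1$ and is not when $S>1$. In the remaining case $S=1$, it is mean-square stable if and only if $a_d>0$.

*Proof.* Write $c_i=1-a_i/(1+\beta)$.

**The mean.** We have $\mathbb E[u_tu_t^\top]=I$, and $u_t$ is independent of $y_t$. So in an eigenbasis of $A$, the $i$-th coordinate of $\mathbb Ey_t$ satisfies (3) with $a=a_i$ and $\xi_t=0$.

If $a_1\le2(1+\beta)$, then all $|c_i|\le1$. Each energy is nonincreasing by Lemma 1(a), and each coordinate is bounded by Lemma 1(c).

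Otherwise $c_1<-1$. Start the first coordinate at $z_0=1$. By Lemma 1(a,b), Lemma 2 applies with $F_t=V_t$, $q_t=z_t^2$ and $\delta=(1-\beta^2)(c_1^2-1)$. The mean is therefore unbounded.

**The energy identity.** From now on $A$ is symmetric. An orthogonal change of basis preserves the law of $u_t$, so we may take $A$ diagonal. All moments are finite, since $y_t$ is a polynomial in Gaussian variables.

Put $g=Ay_t$ and $G_t=\mathbb E\|Ay_t\|^2=\sum_ia_i^2\,\mathbb Ey_{i,t}^2$. The coordinate $y_{i,t}$ satisfies (3) with $a=a_i$ and noise $g_i-u_{i,t}\,u_t^\top g$. Given the past, this noise has mean zero and variance

$$\Bigl(3g_i^2+\sum_{j\ne i}g_j^2\Bigr)-g_i^2=\|g\|^2+a_i^2y_{i,t}^2 .$$

Let $V_{i,t}$ be the energy of this coordinate. Lemma 1(a) gives

$$V_{i,t+1}-V_{i,t}=G_t-k_i\,\mathbb Ey_{i,t}^2, \tag{5}$$

where

$$k_i=(1-\beta^2)(1-c_i^2)-a_i^2=\frac{2a_i(1-\beta^2-a_i)}{1+\beta}.$$

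When $S<\infty$, we have $w_i,k_i\ge0$ and $w_ik_i=a_i^2$. Also $0<c_i\le1$, so $V_{i,t}\ge0$. Multiplying (5) by $w_i$ and summing shows that $\mathcal E_t=\sum_iw_iV_{i,t}\ge0$ satisfies

$$\boxed{\ \mathcal E_{t+1}-\mathcal E_t=(S-1)\,G_t\ } \tag{6}$$

**The case $S<1$.** Summing (6) gives $\sum_tG_t\le\mathcal E_0/(1-S)$. Summing (5) then gives

$$V_{i,t}\le V_{i,0}+\frac{\mathcal E_0}{1-S}$$

for every $i$, including those with $a_i=0$. Lemma 1(c) yields stability.

**The case $S>1$.** Start at $y_0=e_1$, so that $V_{1,0}>0$ by Lemma 1(b). If $S<\infty$, take $F_t=\mathcal E_t$ and $\delta=S-1$. If $S=\infty$, then $k_1\le0$, and we take $F_t=V_{1,t}$ and $\delta=1$. By (6) or (5), respectively, $F_{t+1}-F_t\ge\delta G_t$, and in both cases $F_0>0$.

Both $\mathcal E_t$ and $V_{1,t}$ involve only coordinates with $a_i>0$, and for these $\mathbb Ey_{i,t}^2\le G_t/a_i^2$. Lemma 1(b) thus gives a constant $C>0$ with

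$$F_t\le C(G_t+G_{t-1}). \tag{7}$$

By Lemma 2, $G_t$ is unbounded, and so is $\mathbb E\|y_t\|^2\ge G_t/a_1^2$.

**The case $S=1$** (needed only for Proposition 1). Here $\mathcal E_t=\mathcal E_0$. If $a_d>0$, then every $w_i$ is positive and $V_{i,t}\le\mathcal E_0/w_i$, so Lemma 1(c) yields stability.

If $a_d=0$, start at $y_0=e_1$. Inequality (7) still holds for $F_t=\mathcal E_t$, so (5) gives

$$V_{d,t+1}-V_{d,t-1}=G_t+G_{t-1}\ge\mathcal E_0/C>0.$$

Hence $V_{d,t}\to\infty$, and $\mathbb Ey_{d,t}^2$ is unbounded by Lemma 1(b). ∎

### A.4 Proof of Theorems 1–3 and Proposition 1

Each $a_i$ is a fixed nonnegative multiple of $\eta$. By Theorem 4, $\eta^\star_{\rm mean}$ is the step size at which $a_1=2(1+\beta)$.

On the interval of step sizes where $a_1<1-\beta^2$, the sum $S$ increases continuously and strictly from $0$ to $\infty$. It therefore equals $1$ exactly once. When $A$ is symmetric, Theorem 4 identifies this root as $\eta^\star_{\rm ms}$. It also gives Proposition 1, because $a_d>0$ is equivalent to $H\succ0$.

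At the root, (4) reads

$$2(1-\beta)=\sum_{i=1}^d\frac{a_i}{1-a_i/(1-\beta^2)}.$$

Every denominator lies between $1-a_1/(1-\beta^2)$ and $1$, so

$$\operatorname{Tr}A\;\le\;2(1-\beta)\;\le\;\operatorname{Tr}A+\frac{2a_1}{1+\beta}.$$

Substituting the three rows of the table in A.1 gives the thresholds, equations and bounds of Theorems 1, 2 and 3. ∎
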